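# The Price of a First Impression: Tight Bounds for Rank-Based Repeated Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the repeated matching model of Ahuja and van der Schaar (2016), a designer ranks the agents once and then matches them to $N$ tasks by rank. The agents differ both in how much they can produce and in what production costs them, so it is not clear what they should be ranked by. We find the best ranking and determine what it loses. For $N\ge9$ and at least $2N-1$ agents, the optimal worst-case ratio of the first-best surplus to the surplus of a ranking is exactly $(N-1)^{1/3}$. It is attained by scoring every agent on one hypothetical task of intermediate quality. If the tasks may use $K$ different rankings, the optimal ratio is $\Theta(N^{1/(3K)})$, and with randomization it is $\Theta(1+(\log N)/K)$. These two bounds have absolute constants and also hold with equal numbers of agents and tasks. Hence a constant share of the surplus takes $\Theta(\log N)$ rankings, although two numbers describe an agent completely. The lower bounds allow arbitrary score functions. Our rules can be implemented in dominant strategies from observed outputs, with a profit of at least half the surplus of the matching.

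## 1 Introduction

Crowdsourcing platforms often summarize each worker by a score and give the best tasks to the highest scores. Ahuja and van der Schaar (2016) study this practice under moral hazard and adverse selection. Their mechanism, "first impression is the last impression" (FILI), ranks the agents by their output per unit of task quality in a trial slot and matches by rank forever after. In equilibrium the trial measures each agent's capacity.

An agent in that model also has a cost of effort. As a result, the surplus it creates grows quadratically with task quality until its capacity binds, and linearly afterwards. A cheap agent with little capacity can be the better choice for a poor task and the worse choice for a good one. We ask: *which first impression should the designer record, how much does the best one lose, and how many are needed to avoid the loss?*

The first part of the paper answers the question for one ranking, along three dimensions:

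1. **Unavoidable loss:** With a large enough pool of agents, every score loses a factor $(N-1)^{1/3}$ in the worst case. This holds even if the score uses the agent's true characteristics and all the task qualities.
2. **Optimal score:** This factor is achieved by ranking agents by their surplus on a test task whose quality is $2(N-1)^{-1/3}$ times that of the best task. Testing on the best task can lose a factor of order $\sqrt N$. Ranking by capacity can lose an unbounded factor.
3. **Incentives:** The optimal score can be obtained from two trial outputs per agent. The agents have dominant strategies that use only their own characteristics.

In the second part the tasks may use $K$ rankings. We show that the loss is $\Theta(N^{1/(3K)})$, and we also determine how much a lottery over rankings helps. The main step is the lower bound for $K$ scores, which need not be continuous, monotone or scale invariant. We construct a sequence of agent types, each of which either exposes the loss or uses up one of the rankings.

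## 2 Related Literature

**Literature on Matching and Contracts:** Assortative matching is optimal when types are ordered and surplus is supermodular (Becker, 1973). Lindenlaub (2017) studies sorting with multidimensional types. Ahuja and van der Schaar (2016) bound the expected output and profit of FILI for uniformly distributed agent qualities, and their bounds weaken as tasks become less alike. A later version of their paper allows task-dependent productivities and still ranks by trial output. Bollini et al. (2026) study Bayesian task assignment with hidden types and efforts, without a restriction to rankings.

Our payments are an application of known ideas: the envelope formula of Myerson (1981) and Archer and Tardos (2001), its version for capacities that cannot be overstated (Iyengar and Kumar, 2008), and the constant revenue share of Bergemann et al. (2025). Our contribution is the bounds on rankings.

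**Literature on Scores and Rankings:** Kleinberg and Raghu (2015) ask when individual test scores suffice to select a good team, and they prove impossibility results for arbitrary scores. Sekar et al. (2021) obtain a logarithmic approximation for assigning individuals to several groups by test scores. We take the same viewpoint, but the objective is additive and the scarce resource is the number of rankings. Abrams et al. (2007) study position auctions in which one bid must represent a value for every slot. An equilibrium bid there may depend on the other bidders' values, whereas a score may not.

The closest quantitative results are those of Amanatidis et al. (2022). For agents who agree on the order of $N$ items, they show that $K$ value queries per agent give a loss between $\Omega(N^{1/K}/K)$ and $O(KN^{1/K})$. We borrow their use of geometrically growing blocks of items, with one evaluation per block. Their lower bound hides values that were not queried. It does not apply here, because a single score may read the agent's entire type. To our knowledge, the loss of the best $K$ rankings has not been determined before, even for $K=1$.

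## 3 Repeated matching mechanism design with a single ranking

We use the non-stochastic model of Ahuja and van der Schaar (2016), allowing more agents than tasks.

**Tasks:** There are $N$ tasks with known qualities $g_1\ge\dots\ge g_N>0$. The revenue per unit of output is normalized to one.

**Effort and output of agents:** There are $n\ge N$ agents. Agent $i$ has quality $F(i)$ and chooses an effort $e\in[0,e_i^{\max}]$ at cost $c_ie^2$. On task $j$ it produces $g_jR$, where $R=F(i)e$ is its normalized output. Its feasible outputs and their costs are determined by its *type*
$$t_i=(r_i,\kappa_i)=\big(F(i)e_i^{\max},\;c_i/F(i)^2\big)\in(0,\infty)^2 .$$
It can produce any $R$ up to its capacity $r_i$, at cost $\kappa_iR^2$.

**Time and utilities:** Time is discrete and infinite. The designer observes outputs only. An agent knows its own type and observes only its own tasks, outputs and payments. In each slot an agent gets its payment less its cost, and the designer gets revenue less payments. Long-term utilities are lower limits of time averages.

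**Surplus:** The largest surplus that type $t=(r,\kappa)$ can create on a task of quality $g$ is
$$v(t,g)=\max_{0\le R\le r}(gR-\kappa R^2)=\begin{cases}g^2/(4\kappa),&g\le2\kappa r,\\ gr-\kappa r^2,&g\ge2\kappa r.\end{cases}\tag{1}$$
The surplus of a matching is the sum of $v$ over its pairs. Its maximum over matchings, $S^*$, is the first-best surplus. It is the profit of a designer who knows the types, dictates efforts and reimburses costs. If a mechanism settles on a matching and leaves every agent with nonnegative long-term utility, then its long-term profit is at most the surplus of that matching.

**Matching function:** A *$K$-ranking rule* consists of score functions $\sigma_1,\dots,\sigma_K:(0,\infty)^2\to\mathbb R$ and a label $\ell(j)\in\{1,\dots,K\}$ for each task. In the order $j=1,\dots,N$, task $j$ takes the remaining agent with the highest score $\sigma_{\ell(j)}(t_i)$. Ties go to the lower index. The scores and labels may depend in any way on $n$ and on the task qualities.

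For $K=1$ this is assortative matching, and FILI uses $\sigma(r,\kappa)=r$. In general it is the unique stable matching when tasks rank agents by their scores and agents prefer lower-numbered tasks. A rule is *monotone* if all its scores are nondecreasing in $r$ and nonincreasing in $\kappa$.

**Objective of the designer:** Let $S$ be the surplus of the matching chosen by the rule. The *price of $K$ rankings* is
$$P_K(N,n)=\sup_{g_1,\dots,g_N}\ \inf_{\text{rules}}\ \sup_{t_1,\dots,t_n}\frac{S^*}{S}.$$

Suppose higher capacity always comes with lower $\kappa$. Then $\partial v/\partial g=\min\{r,g/(2\kappa)\}$ is ordered across agents, and ranking by capacity is optimal by Becker's argument. The price measures what happens without this alignment.

### 3.1 A middling task gives the best impression (MTBI)

Let $N\ge9$ and $\lambda=(N-1)^{1/3}$. The MTBI mechanism has two components.

**A) Matching function**

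1. **Ranking stage:** Every agent performs a task twice, on a fixed schedule and without pay. Let $x_i$ and $y_i$ be its two normalized outputs. If $0<y_i<x_i$, its *declared type* is $(x_i,\;x_i/y_i-1)$. Otherwise it is ranked last and is never paid.
2. **Operational stage:** In all later slots the agents are matched assortatively by the following score of their declared types:
$$\sigma(t)=v\big(t,\;2g_1/\lambda\big).$$

**B) Payment function:** Fix the other agents' trial outputs. Let $g(r,\kappa)$ be the quality of the task an agent receives by declaring $(r,\kappa)$, or zero if it receives none. Its quota and wage are
$$\rho(r,\kappa)=\min\Big\{r,\frac{g(r,\kappa)}{4\kappa}\Big\},\qquad w(r,\kappa)=\kappa\rho(r,\kappa)^2+\int_\kappa^\infty\rho(r,z)^2\,dz.\tag{2}$$
It is paid the wage in every operational slot in which its normalized output reaches the quota, and nothing otherwise.

### 3.2 Quota based strategy

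An agent of type $(r,\kappa)$ follows the quota based strategy if it acts as follows.

1. **Ranking stage:** It produces normalized outputs $r$ and then $r/(1+\kappa)$.
2. **Operational stage:** It produces exactly its quota in every slot.

We state the incentive result for all monotone rules so that it also serves the second part.

**Theorem 1:** Combine any monotone $K$-ranking rule with the ranking stage above and the payments (2).

- The quota based strategy is a best response to all strategies of the other agents, and it gives nonnegative long-term utility.
- If all agents follow it, the designer's long-term profit is at least $S/2$.

All proofs are in the Appendix.

### 3.3 Efficiency for the designer

**Theorem 2:** Let $N\ge9$.

- For every $n\ge N$, all task qualities and all types, the MTBI score gives $S^*\le(N-1)^{1/3}S$.
- If $n\ge2N-1$, no score has a better guarantee. Thus
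$$P_1(N,n)=(N-1)^{1/3}.$$

The worst case has one good task and many poor ones. The agents who are strong on the good task fill the poor tasks, because one agent of the opposite kind is ranked just above them. The agents who are strong on the poor tasks are ranked just below them and stay idle.

The quadratic cost affects only the exponent.

**Proposition 1:** Suppose the cost is $\kappa R^\beta$ with $\beta>1$, and define $v$ accordingly. If $n\ge2N-1$ and $(N-1)^{1/(2\beta-1)}\ge\beta/(\beta-1)$, then the price of one ranking is exactly $(N-1)^{1/(2\beta-1)}$.

## 4 Repeated matching mechanism design with multiple rankings

### 4.1 One impression per tier (OIPT)

Let $M=\lfloor N^{1/K}\rfloor+1$ and $\lambda=\max\{2,N^{1/(3K)}\}$. The OIPT mechanism has two components.

**A) Matching function**

1. **Ranking stage:** This is the same as in MTBI.
2. **Operational stage:** For $k=1,\dots,K$, tier $k$ consists of the tasks $j$ with $M^{k-1}\le j<M^k$. These tasks have label $k$ and use the score
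$$\sigma_k(t)=v\big(t,\;2h_k/\lambda\big),\qquad h_k=g_{\min\{2M^{k-1}-1,\,N\}}.$$

**B) Payment function:** Payments are given by (2). The rule is monotone, so Theorem 1 applies.

Computing the matching takes $K$ sorts of the agents.

### 4.2 Efficiency for the designer

**Theorem 3:** Let $K\ge1$ and $n\ge N\ge1$.

- For all task qualities and all types, OIPT gives $S^*\le6N^{1/(3K)}S$.
- There are task qualities such that every $K$-ranking rule has $S^*\ge\frac1{26}N^{1/(3K)}S$ for some types.

So $P_K(N,n)=\Theta(N^{1/(3K)})$, including in the original model with $n=N$.

Together with Theorem 1, this also determines the best profit guarantee. OIPT always earns a share $\frac1{12}N^{-1/(3K)}$ of $S^*$. No individually rational mechanism whose equilibrium matching follows a $K$-ranking rule can guarantee a share above $26N^{-1/(3K)}$, whatever its trials and payments.

**Lotteries over rankings:** The designer may also draw a $K$-ranking rule at random. Define $P^{\rm rand}_K(N,n)$ in the same way as $P_K(N,n)$, with lotteries in place of rules and $E[S]$ in place of $S$.

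**Theorem 4:** For all $K\ge1$ and $n\ge N\ge1$,
$$\max\Big\{1,\frac{\lfloor\log_{16}N\rfloor}{8K}\Big\}\le P^{\rm rand}_K(N,n)\le6\Big\lceil\frac{1+\log_2N}{K}\Big\rceil.$$
The upper bound is attained by a lottery over monotone rules.

A lottery therefore reduces the loss of one ranking from polynomial to logarithmic. It does not change the order of the number of rankings needed for a constant share.

## 5 Conclusion

When agents differ in both capacity and cost, the best single ranking loses a factor of order $N^{1/3}$, and $K$ rankings reduce this to its $K$-th root. A constant share of the first-best surplus takes $\Theta(\log N)$ rankings, with or without randomization. Moral hazard and adverse selection cost at most a further factor of two.

The lower bounds concern matching by rank, with ties broken by index. They do not constrain a designer who solves the full assignment problem. We leave open the exact constants for $K\ge2$ and for $n=N$, and the implementation under noisy outputs.

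## Appendix

We use three facts about (1). First, $v$ is nondecreasing in $g$ and $r$ and nonincreasing in $\kappa$. Second,
$$v(t,g)\le\min\{gr,\;g^2/(4\kappa)\}.\tag{3}$$
Third, $v(t,g)/g=\max_{0\le R\le r}(R-\kappa R^2/g)$ is nondecreasing in $g$, while $v(t,g)/g^2=\max_{0\le z\le r/g}(z-\kappa z^2)$ is nonincreasing in $g$. Hence, for $x>0$,
$$\min\{x,x^2\}\,v(t,g)\le v(t,xg)\le\max\{x,x^2\}\,v(t,g).\tag{4}$$

In the lower bounds we number the agents in the lexicographic order of their types. Ranking $k$ then compares agents of different types by a fixed strict total order $\succ_k$ on types: higher score first, and then lexicographically smaller type.

The original model asks for distinct task qualities that are at least one. This does not affect the prices. Multiplying every $g$ and $\kappa$ by a common factor preserves all ratios. By (4), perturbing the qualities by factors in $[1,1+\delta]$ changes the surplus of each matching by a factor of at most $(1+\delta)^2$.

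### Proof of Theorem 1

Fix an agent of type $(r,\kappa)$. Histories are private and the trial schedule is fixed, so the agent cannot affect the others' trial outputs. The ranking stage is finite and does not affect time averages.

Suppose all of the agent's scores weakly increase. The tasks make the same choices as before until one of them takes this agent, and if it was taken before, it is now taken no later. By monotonicity of the rule, $g(\cdot,\cdot)$ and $\rho(\cdot,\cdot)$ are therefore nondecreasing in the first argument and nonincreasing in the second.

The agent can only declare a type $(\hat r,\hat\kappa)$ with $\hat r\le r$. In a slot in which it is not paid, its utility is at most zero. In a slot in which it is paid, its utility is at most
$$(\hat\kappa-\kappa)\rho(\hat r,\hat\kappa)^2+\int_{\hat\kappa}^\infty\rho(\hat r,z)^2dz\;\le\;\int_\kappa^\infty\rho(\hat r,z)^2dz\;\le\;\int_\kappa^\infty\rho(r,z)^2dz.$$
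The first inequality holds for either order of $\kappa$ and $\hat\kappa$, because $\rho(\hat r,\cdot)$ is nonincreasing. The last expression is nonnegative, and the quota based strategy earns it in every operational slot. This proves the first part.

Now suppose all agents follow this strategy, and write $g=g(r,\kappa)$ and $\rho=\rho(r,\kappa)$. An unmatched agent has wage zero. For a matched agent, the function $z\mapsto v((r,z),g/2)$ has derivative $-\min\{r,g/(4z)\}^2$ and tends to zero as $z\to\infty$. Since $g(r,z)\le g$ for $z\ge\kappa$,
$$\int_\kappa^\infty\rho(r,z)^2dz\le v\big((r,\kappa),g/2\big)=g\rho/2-\kappa\rho^2.$$
So the wage is at most $g\rho/2$. The revenue is $g\rho=\min\{gr,g^2/(4\kappa)\}$, which is at least $v((r,\kappa),g)$ by (3). Summing over agents gives a profit of at least $S/2$. $\square$

### Proof of Theorem 2

**Lemma 1:** Let $\lambda\ge2$ and let $d\ge1$ be an integer. Consider $m\le d(1+\lambda^3)$ tasks with qualities $g_1\ge\dots\ge g_m$, of which the first $\min\{d,m\}$ equal $h$. For any set of at least $m$ agents, assortative matching by $v(\cdot,2h/\lambda)$ has at least $1/\lambda$ times the surplus of any matching, including partial ones.

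**Proof.** Let $s_1\ge s_2\ge\cdots$ be the sorted scores. Put $x_j=\lambda g_j/(2h)\le\lambda/2$. By (4), the assortative matching has surplus at least $\sum_js_j\min\{x_j,x_j^2\}$. By (4) and the rearrangement inequality, every matching has surplus at most $\sum_js_j\max\{x_j,x_j^2\}$. It suffices to show $\sum_js_jD_j\ge0$, where
$$D_j=\lambda\min\{x_j,x_j^2\}-\max\{x_j,x_j^2\}.$$
We have the following bounds.

- If $j\le d$, then $x_j=\lambda/2\ge1$ and $D_j=\lambda^2/4$.
- If $x_j\ge1$, then $D_j=x_j(\lambda-x_j)\ge0$.
- If $x_j\le1$, then $D_j=\lambda x_j^2-x_j\ge-1/(4\lambda)$.

At most $d\lambda^3$ terms follow the first $d$, and $d\lambda^2/4-d\lambda^3/(4\lambda)=0$. So all partial sums of the $D_j$ are nonnegative. The $s_j$ are nonnegative and nonincreasing, so summation by parts gives $\sum_js_jD_j\ge0$. $\square$

The first part of the theorem is Lemma 1 with $d=1$ and $\lambda=(N-1)^{1/3}$.

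For the second part, keep this $\lambda$ and take $g_1=1$ and $g_2=\dots=g_N=\varepsilon=\lambda^{-2}$. Then
$$(N-1)\varepsilon=\lambda,\qquad(N-1)\varepsilon^2=1/\lambda.$$
Fix any score, with order $\succ$, and fix $\delta\in(0,1)$. The type $\tau=(2,1/4)$ has $v(\tau,g)=g^2$ for $g\le1$. For $i\in\mathbb Z$ let $a_i=(1+\delta)^i$ and $\theta_i=(a_i,\;\delta\varepsilon/a_i)$. Then $\theta_i\neq\tau$, and
$$(1-\delta)a_ig\le v(\theta_i,g)\le a_ig\qquad\text{for }g\ge\varepsilon.$$

*Case 1: $\theta_i\succ\tau$ for all $i$.* Take one agent of type $\tau$ and $n-1\ge N$ of type $\theta_i$. Then $S\le Na_i$ and $S^*\ge1$. The ratio is unbounded as $i\to-\infty$.

*Case 2: $\tau\succ\theta_i$ for all $i$.* Take one agent of type $\theta_i$ and $n-1$ of type $\tau$. Then $S\le N$ and $S^*\ge(1-\delta)a_i$. The ratio is unbounded as $i\to\infty$.

*Case 3: neither holds.* There are $i,i'$ with $|i-i'|=1$ and $\theta_{i'}\succ\tau\succ\theta_i$. Take one agent of type $\theta_{i'}$, $N-1$ of type $\tau$, and $n-N\ge N-1$ of type $\theta_i$. The rule gives task 1 to $\theta_{i'}$ and the other tasks to $\tau$. We could instead give task 1 to $\tau$ and the others to $\theta_i$. Therefore
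$$\frac{S^*}{S}\ge\frac{1+(1-\delta)a_i\lambda}{(1+\delta)a_i+1/\lambda}\ge\frac{1-\delta}{1+\delta}\,\lambda.$$
Letting $\delta\to0$ completes the proof. $\square$

### Proof of Proposition 1

Put $\beta'=\beta/(\beta-1)$ and $\lambda=(N-1)^{1/(2\beta-1)}\ge\beta'$. The substitution $R=g^{1/(\beta-1)}z$ shows that $v(t,g)/g^{\beta'}$ is nonincreasing in $g$. So (4) holds with $x^{\beta'}$ in place of $x^2$.

Use the test quality $\gamma=g_1(\beta'/\lambda)^{\beta-1}$, and repeat the proof of Lemma 1 with $x_j=g_j/\gamma$ and exponent $\beta'$. Now $x_1\ge1$ and $D_1=(\lambda/\beta)(\lambda/\beta')^{\beta-1}$. If $x_j\ge1$, then $D_j\ge0$. If $x_j\le1$, then
$$D_j\ge\min_{x\ge0}(\lambda x^{\beta'}-x)=-\frac{(\lambda\beta')^{1-\beta}}{\beta}=-\frac{D_1}{N-1}.$$
All partial sums are again nonnegative, which gives the upper bound.

For the lower bound take $\varepsilon=\lambda^{2-2\beta}$, so that $(N-1)\varepsilon=\lambda$ and $(N-1)\varepsilon^{\beta'}=1/\lambda$. Choose $\tau$ with large capacity and with $\kappa$ scaled so that $v(\tau,g)=g^{\beta'}$ for $g\le1$. Put $\theta_i=(a_i,\;\delta\varepsilon a_i^{1-\beta})$. For small $\delta$, the three cases above apply unchanged. $\square$

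### Proof of Theorem 3

**Upper bound.** Since $M^K>N$, every task is in a tier. For $j$ in tier $k$ put $g'_j=\min\{g_j,h_k\}$. Since $j\ge M^{k-1}$, we have $g'_j\ge g_{\min\{2j-1,N\}}$.

Let $\mu'$ be an optimal matching for the qualities $g'$, with surplus $S'$. Take an optimal matching for $g$ and split it into odd-numbered and even-numbered tasks. In each half, move the agent on task $2j-1$ or $2j$ to task $j$ with quality $g'_j$. No agent's task quality falls, so $S^*\le2S'$.

We divide the pairs of $\mu'$ into two classes.

The first class contains the pairs $(i,j)$ such that OIPT assigns agent $i$ before the tier of task $j$ begins. These agents are distinct, and OIPT gives each a task of quality at least $g_j\ge g'_j$. So these pairs contribute at most $S$ in total.

The other pairs with tasks in tier $k$ form a partial matching of the agents still available when that tier begins. Let $d=M^{k-1}$. The tier has at most $(M-1)d\le\lambda^3d$ tasks. Under $g'$, its first $d$ tasks have quality $h_k$ (all of its tasks do, if it has fewer than $d$). By Lemma 1 and $g'\le g$, these pairs contribute at most $\lambda$ times the surplus of OIPT on tier $k$.

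Hence $S^*\le2S'\le2(1+\lambda)S\le6N^{1/(3K)}S$.

**Lower bound.** Let $\lambda=\lfloor(N/3)^{1/(3K)}\rfloor$. If $\lambda\le3$, then $N^{1/(3K)}<6$ and the claim follows from $S^*\ge S$. Assume $\lambda\ge4$.

*Step 1: the tasks.* For $p=0,1,2,\dots$, let level $p$ consist of $\lambda^{3p}$ tasks of quality $\lambda^{-2p}$. Keep the first $N$ tasks. Levels $0,\dots,K$ contain at most $2\lambda^{3K}$ tasks and $N\ge3\lambda^{3K}$, so these levels are complete.

Write $V_q(t)=\lambda^{3q}v(t,\lambda^{-2q})$ for the surplus of a complete level $q$ filled with type $t$. Let $C(a)$ be the set of types with capacity at most $a$. Let $t(p,a)=\big(a,\;\lambda^{-2p}/(2a)\big)$; this type reaches its capacity exactly at the quality of level $p$. By (3) and (1),
$$V_q(t)\le a\lambda^q\quad\text{for }t\in C(a),\tag{5}$$
$$V_q\big(t(p,a)\big)=\tfrac12a\lambda^{2p-q}\quad\text{for }q\ge p.\tag{6}$$

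*Step 2: using up the rankings.* Fix any $K$-ranking rule. Say that a set of types $A$ *covers* a type $t$ if, for every $k$, some $t'\in A$ satisfies $t'\succeq_kt$. Say that $A$ covers a set if it covers each of its elements. Covering is transitive, and every set covers its subsets.

Start with $a_0=1$. In round $p=0,1,\dots$, define
$$\tau_p=t(p,a_p),\qquad A_p(a)=\{\tau_0,\dots,\tau_{p-1}\}\cup C(a).$$
The set $A_p(a_p)$ contains $\tau_p$ and so covers it. There are two possibilities.

- If $A_p(2a_p/\lambda)$ covers $\tau_p$, stop. Put $L=p$ and $a_{L+1}=a_L/\lambda$.
- Otherwise, try $a=\max\{2^{-m}a_p,\;2a_p/\lambda\}$ for $m=1,2,\dots$. Let $a_{p+1}$ be the first value for which $A_p(a)$ does not cover $\tau_p$. Then $2a_p/\lambda\le a_{p+1}\le a_p/2$. The preceding value (which is $a_p$ if $m=1$) is at most $2a_{p+1}$, so $A_p(2a_{p+1})$ covers $\tau_p$. Because $A_p(a_{p+1})$ does not cover $\tau_p$, there is a ranking $k_p$ with
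$$\tau_p\succ_{k_p}t\quad\text{for all }t\in A_p(a_{p+1}).\tag{7}$$

Suppose neither of the rounds $q<p$ stops. Then $\tau_p\in C(a_p)\subseteq C(a_{q+1})$, so (7) for round $q$ gives $\tau_q\succ_{k_q}\tau_p$. But (7) for round $p$ gives $\tau_p\succ_{k_p}\tau_q$. Hence $k_p\ne k_q$. There are only $K$ rankings, so the process stops at some $L\le K$.

*Step 3: the agents.* For $p\le L$ put $A_p^*=A_p(2a_{p+1})$. In both branches above, $A_p^*$ covers $\tau_p$. For $p<L$ we have $A^*_{p+1}\subseteq A^*_p\cup\{\tau_p\}$, so $A^*_p$ covers $A^*_{p+1}$.

Put $B_{L+1}=\{\tau_L\}$. For $p=L,L-1,\dots,0$, choose a finite set $B_p\subseteq A^*_p$ that covers $B_{p+1}$. This is possible because $B_{p+1}$ is finite and is covered by $A_p^*$. By transitivity, $B_p$ covers $B_p\cup\dots\cup B_{L+1}$.

For each task $j$ in a level $p\le L$, create one agent whose type $\omega_j$ is the $\succ_{\ell(j)}$-greatest element of $B_p$. Give all remaining agents the type $\tau_L$. There are at least $n-2\lambda^{3K}\ge\lambda^{3L}$ of them.

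We claim that each task $j$ in a level $p\le L$ takes an agent of type $\omega_j$. By induction on $j$, the remaining agents have the types $\omega_{j'}$ with $j'\ge j$, together with the copies of $\tau_L$. These types lie in $B_p\cup\dots\cup B_{L+1}$, which $B_p$ covers. So $\omega_j$ is the greatest remaining type under $\succ_{\ell(j)}$, which proves the claim. All tasks after level $L$ then take type $\tau_L$.

*Step 4: the surplus.* Put $u_p=a_p\lambda^p$. Then $u_{p+1}\ge2u_p$ for $p<L$, and $u_{L+1}=u_L$. Filling level $L$ with type $\tau_L$ gives $S^*\ge u_L/2$ by (6).

Let $p\le L$ and $t\in A_p^*$. If $t\in C(2a_{p+1})$, then $V_p(t)\le2u_{p+1}/\lambda$ by (5). If $t=\tau_q$ with $q<p$, then $V_p(t)=\frac12u_q\lambda^{q-p}\le u_{p+1}/\lambda$ by (6). The rule's surplus on level $p$ is an average of such values $V_p(t)$, so it is at most $2u_{p+1}/\lambda$. Its surplus on a level $q>L$ is at most $\frac12u_L\lambda^{L-q}$, again by (6). Therefore
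$$S\le\frac2\lambda\sum_{p=1}^{L+1}u_p+\frac{u_L}{2(\lambda-1)}\le\frac{6u_L}{\lambda}+\frac{u_L}{\lambda}.$$
Thus $S^*/S\ge\lambda/14$. Since $\lambda\ge4$,
$$\lambda\ge\tfrac45(N/3)^{1/(3K)}\ge0.55\,N^{1/(3K)},$$
and $0.55/14>1/26$. $\square$

### Proof of Theorem 4

**Upper bound.** Use the tiers and scores of Section 4.1 with $M=\lambda=2$. There are $\lfloor\log_2N\rfloor+1$ tiers. Divide them into $H\le\lceil(1+\log_2N)/K\rceil$ groups of at most $K$ consecutive tiers. Rule $b$ uses the prescribed scores on the tiers of group $b$, and uses any one of those scores on all other tasks. Let $S^{(b)}$ be its surplus.

Define $g'$, $\mu'$ and $S'$ as in the proof of Theorem 3, so that $S^*\le2S'$. Consider the pairs of $\mu'$ with tasks in group $b$, and divide them into the same two classes relative to rule $b$. The first class contributes at most $S^{(b)}$. By Lemma 1, the second contributes at most $2S^{(b)}$. Hence $S^*\le6\sum_bS^{(b)}$. Drawing $b$ uniformly gives $S^*\le6H\,E[S]$.

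**Lower bound.** Let $D=\lfloor\log_{16}N\rfloor$. We may assume $D\ge1$. Take levels $0,\dots,D-1$ from Step 1 above with $\lambda=2$; (5) and (6) remain valid. These levels contain $m<8^D$ tasks, and $Dm\le16^D\le n$. Give all other tasks quality $1/N$.

Use only the types $\theta_p=t(p,2^{-p})$ for $0\le p<D$, with at least $m$ agents of each type. By (5) and (6),
$$V_p(\theta_p)=\tfrac12,\qquad V_q(\theta_p)\le2^{-|p-q|}.$$
Filling each level $p$ with type $\theta_p$ gives $S^*\ge D/2$.

Now take any $K$-ranking rule. Every type is still available when each of the first $m$ tasks chooses. So each of these tasks takes the greatest of the $D$ types in its ranking, and at most $K$ types are used on them. Each type $\theta_p$ contributes at most $\sum_q2^{-|p-q|}\le3$ on these tasks. The other tasks contribute at most $1$ in total, by (3). Hence $S\le3K+1\le4K$.

The instance does not depend on the rule, so every lottery has $S^*/E[S]\ge D/(8K)$. $\square$

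## Example

Two natural scores do worse than MTBI.

*Ranking by capacity, as in FILI.* Take two tasks of qualities $1$ and $\varepsilon<1$, and two agents of types $(2,1/4)$ and $(3,1/(4\varepsilon))$. Their surpluses on a task of quality $g\le1$ are $g^2$ and $\varepsilon g^2$. The second agent has the larger capacity and takes the good task. Then $S=\varepsilon+\varepsilon^2$ and $S^*\ge1$, so the loss is unbounded as $\varepsilon\to0$.

*Ranking by surplus on the best task.* Take one task of quality $1$ and $N-1$ tasks of quality $\varepsilon=(N-1)^{-1/2}$. Use the agents of Case 3 in the proof of Theorem 2, with this $\varepsilon$. Under the score $v(\cdot,1)$, the capacities $a_i$ and $a_{i'}$ tend to $1$ as $\delta\to0$. In the limit $S=2$ and $S^*\ge1+\sqrt{N-1}$. For $N=1001$ this is a loss above $16$. MTBI tests on a task one fifth as good as the best and never loses more than $10$.
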